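# One Number per Layer: Universality of GL-net at Minimum Width and Minimum Head Size

Claude

*Autonomous unpublished manuscript*

## Abstract

GL-net is a neural network that takes the factors $(U_i,V_i)$ of a low-rank adaptation (LoRA) as input and respects their $\mathrm{GL}(r)$ symmetry. It is known to be universal on full-rank inputs, but the proof hands every dense update $U_iV_i^\top$ to the final MLP, which is what the architecture was designed to avoid. In this paper, we determine how small a universal GL-net can be. With a shifted step function as its gate, GL-net is universal with no rank assumption, no hidden layer wider than its input, and one number per LoRA layer passed to the MLP. Both sizes are optimal. No gate that vanishes at zero, and no continuous gate, can achieve this. For continuous gates that are nonzero at zero and not even, we find the exact head size, which is $\min(n,m)-r+1$ for one full-rank $n\times m$ LoRA layer. We also show that these are exactly the continuous gates that make GL-net universal for equivariant maps of one layer.

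## 1 Introduction

Low-rank adaptation (Hu et al., 2021) finetunes a weight matrix by adding a product $UV^\top$, where $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$. Putterman et al. (2024) proposed to learn properties of finetuned models directly from these factors. Their GL-net shrinks the factors with equivariant layers, multiplies them into a small matrix called the head, and applies an MLP. Their heads typically have size about $32\times32$.

Their main expressivity result (Theorem 2 of the arXiv version) says that GL-net and three MLP-based models approximate all continuous invariant functions on compact sets of full-rank factors. For GL-net, the proof sets the equivariant layers to the identity. The head then has $nm$ entries, nearly 17 million when $n=m=4096$. The theorem therefore says nothing about small heads, about the equivariant nonlinearity, or about equivariant tasks such as editing a LoRA.

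In this work, we prove that a $1\times1$ head suffices, on inputs of every rank, without widening any hidden layer. We use only the original layers, which allow an arbitrary scalar gate $\sigma$. Our gate is $\mathrm{ReLU}(\mathrm{sign}(x+1))$, a shift of the gate $\mathrm{ReLU}(\mathrm{sign}(x))$ used by Putterman et al.

We then show that the width and the choice of gate matter. Removing one row from the first hidden layer destroys universality. The unshifted gate is universal only with a full-size head. For continuous gates there is a topological obstruction: with $n=m=4096$ and $r=8$, the head must be at least $4089\times4089$. We show that this bound is exact for one LoRA layer, by proving an equivariant universality theorem.

## 2 Background and Related Work

**Learning on LoRAs.** For $R\in\mathrm{GL}(r)$, the pairs $(U,V)$ and $(UR,VR^{-\top})$ give the same update. Besides GL-net, Putterman et al. (2024) prove universality for an MLP on the raw factors, on orthogonally aligned factors (MLP + O-Align), and on the products (MLP + Dense). Han et al. (2026) instead canonicalize by a singular value decomposition. Dym and Gortler (2024) separate orbits using about twice as many continuous invariants as the dimension of the data, here $O((n+m)r)$. We know of no earlier universality theorem for GL-net with a reduced head. Removing the rank assumption uses a standard orbit-closure argument; our contribution lies in the size bounds and the analysis of gates.

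**Narrow networks.** Park et al. (2021) and Cai (2023) find minimum widths of ordinary networks by using discontinuous activations to encode small cells as numbers. Ganev et al. (2021) use step-type rescaling gates in radial networks, and Hanin and Sellke (2017) build narrow approximators one small cap at a time. We borrow the ideas of encoding and of working with caps. Those constructions use biases and arbitrary linear functionals. The equivariant layers of GL-net have no biases, and their gates see only functionals $a^\top UV^\top b$. The caps that such functionals cut from a spectral-norm ball are not small, so a different construction is needed.

**Equivariant universality and obstructions.** Equivariant maps are often written as equivariant features with freely learned invariant coefficients (Villar et al., 2021; Liu and Kileel, 2026). We show that the fixed row-sum gate of GL-net generates all such coefficients. The proof adapts a smoothing idea from the theory of operating functions (de Leeuw and Katznelson, 1963). Our topological bounds rest on theorems of Fadell and Husseini (1988) and of Lebesgue. A related Borsuk–Ulam obstruction, for continuously *generating* low-rank factors, appears in *The Behavioral Fingerprint* (2026).

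## 3 GL-net Architectures and Their Sizes

**Table 1:** The least $h$ for which $h\times h$ heads are universal, for $L$ LoRA layers of shape $n\times n$. The previous result was $h\le n$ on full-rank inputs.

| Gate $\sigma$ | Layers | Full-rank inputs | All inputs |
|---|---|---|---|
| $\mathrm{ReLU}(\mathrm{sign}(x+1))$ | any $L$ | **1** | **1** |
| continuous, $\sigma(0)\ne0$, not even | $L=1$ | $n-r+1$ | $n$ |
| continuous | $L\ge2$ | $n$ | $n$ |
| $\sigma(0)=0$, e.g. $\mathrm{ReLU}(\mathrm{sign}(x))$ | any $L$ | $n$ | $n$ |

In this section, we recall the architecture and define the sizes that we study.

### 3.1 Inputs

An input is a tuple $X=(U_1,V_1,\dots,U_L,V_L)$ with $U_i\in\mathbb R^{n_i\times r}$, $V_i\in\mathbb R^{m_i\times r}$ and $1\le r<\min(n_i,m_i)$. We call $(U_i,V_i)$ a *block* and write $W_i=U_iV_i^\top$. Let $\mathcal X$ be the set of all inputs, and let $\mathcal D\subset\mathcal X$ contain those whose factors all have rank $r$. Invariance and equivariance refer to the blockwise action of $\mathrm{GL}(r)^L$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector.

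### 3.2 Stacks and Heads

A *linear layer* sends a block $(U,V)$ to $(\Phi U,\Psi V)$. A *gate* sends it to
$$\big(\operatorname{diag}(\sigma(W\mathbf 1))\,U,\ \operatorname{diag}(\sigma(W^\top\mathbf 1))\,V\big),$$
where $\sigma:\mathbb R\to\mathbb R$ acts entrywise. On products, these layers act by
$$W\mapsto\Phi W\Psi^\top,\qquad W\mapsto\operatorname{diag}(\sigma(W\mathbf 1))\,W\operatorname{diag}(\sigma(W^\top\mathbf 1)).\tag{1}$$
These formulas make sense for matrices of any rank.

A *stack* alternates linear layers and gates, beginning and ending with a linear layer. Its *depth* is its number of gates. It has *width* $(p,q)$ if every $\Phi$ has at most $p$ rows and every $\Psi$ has at most $q$ rows. Its *head* is the product of its two output factors.

A *GL-net* applies stacks of equal depth to the $L$ blocks and feeds their heads to an MLP. MLPs have unrestricted size and a fixed continuous nonpolynomial activation. They therefore approximate every continuous function on a compact subset of Euclidean space (Leshno et al., 1993).

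We write $\sigma_*(x)=\mathrm{ReLU}(\mathrm{sign}(x+1))$. This gate equals $1$ for $x>-1$ and $0$ otherwise.

## 4 Theory

We now state our results. Universality is formalized in Definition A.1, and all proofs are in the appendices.

**Theorem 1 (Universality at minimum size).** *GL-nets with gate $\sigma_*$, widths $(n_i,m_i)$ and $1\times1$ heads approximate every continuous invariant function on every compact set, with no rank assumption. The rank assumption is also unnecessary for MLP, MLP + O-Align and MLP + Dense.*

The stacks in the proof depend on the target only through its modulus of continuity, and each of their layers can be evaluated in $O((n_i+m_i)r)$ operations. If the target is a continuous function of the products, one network works for all ranks $r$ at once on a bounded set of products.

**Theorem 2 (Necessity).** *Let $K_0\subset\mathcal D$ be the compact set on which all singular values of all factors lie in $[1,2]$. A GL-net has uniform error at least $1/2$ for the target $\|W_i\|$ on $K_0$ if its $i$-th stack satisfies any of the following.*

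1. *In the first linear layer, $\Phi$ has fewer than $n_i$ rows or $\Psi$ has fewer than $m_i$ rows.*
2. *The depth is positive and $\sigma(0)=0$.*
3. *The gate $\sigma$ is continuous, and some $\Phi$ or $\Psi$ has at most $\min(n_i,m_i)-r$ rows.*

So the widths in Theorem 1 are optimal over all gates, and a $1\times1$ head requires a discontinuous gate with $\sigma(0)\ne0$.

**Theorem 3 (Continuous gates).** *Let $\sigma$ be continuous, and allow any width.*

1. *For $L=1$, stacks approximate every continuous equivariant map $\mathcal D\to\mathbb R^{p\times r}\times\mathbb R^{q\times r}$ uniformly on compact sets, for all $p,q$, if and only if $\sigma(0)\ne0$ and $\sigma$ is not even.*
2. *For such $\sigma$ and $L=1$, the least $h$ for which $h\times h$ heads are universal is $\min(n,m)-r+1$ on $\mathcal D$, and $\min(n,m)$ on $\mathcal X$.*
3. *For any continuous $\sigma$ and $L\ge2$ blocks of shape $n\times n$, the least such $h$ is $n$, on both $\mathcal D$ and $\mathcal X$.*

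The minimum-width stacks of Theorem 1 are very deep. Five more rows give a polynomial depth.

**Proposition 1 (Depth).** *Suppose that $\|W_i\|\le M$ for all $i$ on a compact set $K$, and that $|f(X)-f(X')|\le\epsilon/2$ for $X,X'\in K$ whenever $\max_i\|W_i-W_i'\|\le\delta$. Then some GL-net with gate $\sigma_*$, widths $(n_i+5,m_i+5)$, $1\times1$ heads and depth*
$$O\Big(\max_i n_im_i\log(2+n_im_iM/\delta)\Big)$$
*approximates $f$ on $K$ to within $\epsilon$.*

## 5 Conclusion

We found the minimum width and head size of a universal GL-net, and showed how the head size depends on the gate. These are expressivity results in exact arithmetic. Our constructions use very large weights, and the final MLP acts as a lookup table, so we make no claim about training or numerical stability. Future work could determine the depth needed at minimum width, and the minimum width for continuous gates.

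## A Proof of Universality at Minimum Size: Theorem 1

**Definition A.1 (Universality).** Let $\Omega\in\{\mathcal D,\mathcal X\}$. A class of models is *universal on $\Omega$* if, for every continuous invariant $f:\Omega\to\mathbb R$, every compact $K\subset\Omega$ and every $\epsilon>0$, it contains a model $g$ with $\sup_K|f-g|<\epsilon$.

**Theorem 4 (Formal restatement of Theorem 1).** *GL-nets with gate $\sigma_*$, widths $(n_i,m_i)$ and $1\times1$ heads are universal on $\mathcal D$ and on $\mathcal X$. So are MLP, MLP + O-Align and MLP + Dense.*

We first reduce to functions of the products. We then build a stack that cuts a ball of matrices into small pieces and sends the pieces to separated subsets of $\mathbb R$.

### A.1 Reduction to Products

**Lemma 1.** *For $f$ and $K$ as in Definition A.1, we have $f(X)=\bar f(W_1,\dots,W_L)$ on $K$, where $\bar f$ is continuous on the compact set $\bar K$ of product tuples of $K$.*

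*Proof.* We show that $f$ depends only on the products, one block at a time. Two factorizations $UV^\top=U'V'^\top$ whose factors have full column rank lie in one orbit. Indeed, $U$ and $U'$ have the same column space, so $U'=UR$, and then $V'=VR^{-\top}$. This settles $\Omega=\mathcal D$.

For $\Omega=\mathcal X$, let $P$ be the orthogonal projection onto $(\ker U)^\perp$. Acting by $P+t(I-P)$ and letting $t\to\infty$ replaces $(U,V)$ by $(U,VP)$, without changing $f$ or the product. In the same way we pass to $(UP',VP)$, where $P'$ projects onto $(\ker VP)^\perp\subset\operatorname{im}P$.

Both factors now vanish on $\ker P'$ and are injective on $\operatorname{im}P'$. After an orthogonal change of basis they are $[U_0,0]$ and $[V_0,0]$, where $U_0,V_0$ have full column rank, equal to $\operatorname{rank}W$. By the first paragraph, any two such pairs with the same product lie in one orbit.

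Finally, $K\to\bar K$ is a continuous surjection of compact Hausdorff spaces, hence a quotient map. So $\bar f$ is continuous. ∎

### A.2 Moves

Fix $n,m\ge2$ and the gate $\sigma_*$, and let stacks act on matrices by (1). Call a map on a bounded subset of $\mathbb R^{n\times m}$ *computable* if it is the restriction of a stack whose matrices $\Phi,\Psi$ are all square. Stacks preserve boundedness, so compositions of computable maps are computable.

A *test* is a triple $(a,b,\tau)$ with $a\in\mathbb R^n\setminus\{0\}$, $b\in\mathbb R^m\setminus\{0\}$ and $\tau>0$. A matrix $W$ *passes* it if $a^\top Wb\ge\tau$. The test *isolates* a set $Q$ from a set $B$ if every element of $Q$ passes and no element of $B$ does.

Given a test and a vector $u$ with $a^\top u=1$, the *row move* sends each passing $W$ to $W-ua^\top W$ and fixes all other matrices. *Column moves* are defined by transposition.

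**Lemma 2.** *Every move is computable on every bounded set.*

*Proof.* It suffices to treat row moves. Rescale $b$ so that $\tau=1$, and assume first that $a^\top Wb\le3/2$ on the set. Take $O_1,O_2$, each a reflection or the identity, with $O_1u$ parallel to $e_1$ and $O_2b$ parallel to $\mathbf 1$. For $\varepsilon>0$, put
$$\Phi=-e_1a^\top+\varepsilon(I-e_1e_1^\top)O_1,\qquad \Psi=\tfrac1m\mathbf 1b^\top+\varepsilon\big(I-\tfrac1m\mathbf 1\mathbf 1^\top\big)O_2.$$
If $\Phi x=0$, then $x$ is parallel to $u$ and orthogonal to $a$, so $x=0$. Likewise $\Psi$ is invertible. Also $\Phi u=-e_1$, $e_1^\top\Phi=-a^\top$ and $\Psi^\top\mathbf 1=b$.

The first row sum of $\Phi W\Psi^\top$ is exactly $-a^\top Wb$. Uniformly on the set, the other row sums are $O(\varepsilon)$, and each column sum is
$$-a^\top Wb/m+O(\varepsilon)\ge-3/4-O(\varepsilon).$$
For small $\varepsilon$, the gate therefore erases the first row exactly when $W$ passes, and changes nothing else. Now apply $(\Phi^{-1},\Psi^{-1})$. Since $\Phi^{-1}e_1e_1^\top\Phi=ua^\top$, the result is the move.

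In general, choose $k\ge0$ with $a^\top Wb\le(3/2)^{k+1}$ on the set. Apply the moves with the same $a,b,u$ and thresholds $(3/2)^k,\dots,3/2,1$, in this order. A moved matrix has $a^\top W=0$ and is not moved again. So each of these moves falls under the first case, and their composition is the required move. ∎

The matrices $\Phi^{\pm1},\Psi^{\pm1}$ are multiples of the identity plus matrices of rank at most two. The gate needs only $U(V^\top\mathbf 1)$ and $V(U^\top\mathbf 1)$. This gives the cost per layer stated after Theorem 1.

**Lemma 3 (Transporting a ray).** *Let $B$ be bounded, and let $Q=\{t\,cd^\top:t\in T\}$ with $c,d\ne0$ and $T\subset(0,\infty)$ bounded. Suppose a test isolates $Q$ from $B$. For any nonzero $c',d'$, the map that fixes $B$ pointwise and sends $t\,cd^\top$ to $t\,c'd'^\top$ is computable.*

*Proof.* We may assume $T\neq\emptyset$. Let $(a,b,\tau)$ be the test. Then $a^\top c\ne0$ and $\inf T>0$. A row move with this test can replace $c$ by any $\tilde c\perp a$: take $u=(c-\tilde c)/(a^\top c)$.

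Choose a nonzero $c_1\perp a$, and a nonzero $c_2$ parallel to neither $c_1$ nor $c'$. Choose $a_1\perp c_2$ with $a_1^\top c_1>0$, and $a_2\perp c'$ with $a_2^\top c_2>0$. Take $\tau'$ so large that no element of $B$ passes $(a_1,d,\tau')$, $(a_2,d,\tau')$ or $(c',d,\tau')$. For large $\lambda$, three row moves perform
$$c\to\lambda c_1\to\lambda c_2\to\lambda c'.$$
They use the original test and the first two new tests, each of which isolates the current ray from $B$.

The third new test now isolates $\{t\lambda c'd^\top:t\in T\}$. Repeat the construction with column moves. The last of the three moves may end at any multiple of its target vector, so we can replace $d$ by $d'/\lambda$. ∎

### A.3 Programs

A *program* on a bounded set $S\subset\mathbb R^{n\times m}$ is a finite list of steps. Each point of $S$ starts *active*, with itself as its position. There are two kinds of steps.

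- A *move* is applied to the positions of all active points.
- A *collection* is a test such that the active positions passing it lie on one ray $\{t\,cd^\top:t>0\}$. The points at these positions become inactive and form a *class*.

The points still active at the end form one more class. Empty classes are ignored.

**Lemma 4.** *For every program, some stack of width $(n,m)$ with a $1\times1$ head sends distinct classes to bounded subsets of $\mathbb R$ at positive distance from one another.*

*Proof.* After each step, we maintain a computable map on $S$ with the following properties.

- Active points go to their positions.
- Each inactive point $W$ goes to $t(W)Z$, for one rank-one matrix $Z$ and a bounded positive function $t$. The sets of $t$-values of distinct classes are at positive distance.
- Some test isolates the images of the inactive points from the active positions. In particular, $\inf t>0$.

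Initially we take the identity. By Lemma 3, we can replace $Z$ by any rank-one matrix without disturbing the active points.

Suppose the next step is a move with test $(a,b,\tau)$. Replace $Z$ by $-\lambda ab^\top$ with $\lambda>0$, and then apply the move. The inactive points fail the test and stay fixed. The new active positions form a bounded set independent of $\lambda$. So for large $\lambda$, a test $(-a,b,\tau')$ isolates the inactive points again.

Suppose the next step collects a nonempty class on the ray through $cd^\top$. Replace $Z$ by $\lambda cd^\top$, with $\lambda$ so large that the old inactive points lie farther along this ray than the new class, at positive distance from it. They then pass the test of the collection too. All three properties hold with $Z=cd^\top$.

At the end, replace $Z$ by $\lambda e_1e_1^\top$ and output the $(1,1)$ entry. For large $\lambda$, the outputs of the inactive classes are also at positive distance from those of the active class. ∎

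The next lemma is the main step. If $a^\top Wb$ is close to $\|W\|$ for unit vectors $a,b$, then the row $a^\top W$ is almost known. Erasing it loses little information and lowers the dimension. For subspaces $H\subset\mathbb R^n$ and $H'\subset\mathbb R^m$, let $H\otimes H'$ denote the matrices with columns in $H$ and rows in $H'$.

**Lemma 5 (Peeling).** *Let $H,H'$ be nonzero, $0<\tau<\tau'$ and $\delta>0$. Let $S$ be a bounded set whose elements of norm greater than $\tau$ lie in $H\otimes H'$. There is a program on $S$ such that:*

1. *every $W$ with $\|W\|\ge\tau'$ is collected, and no $W$ with $\|W\|\le\tau$ is collected;*
2. *every uncollected point ends at its original position;*
3. *every collected class has diameter at most $\delta$ as a subset of $S$.*

*Proof.* We use induction on $\dim H+\dim H'$. Let $M>\tau'$ bound the norms in $S$. Choose $\eta>0$ with
$$2\eta\le\min(\tau'-\tau,\ \tau/2),\qquad \kappa:=2\sqrt{\eta(M+\eta)}\le\delta/20.$$
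By compactness, there is a finite set $\mathcal N\subset H\times H'$ of pairs of unit vectors such that
$$\max_{(a,b)\in\mathcal N}a^\top Wb\ge\|W\|-\eta\qquad\text{for all }W\in H\otimes H'\text{ with }\|W\|\le M.\tag{2}$$
List the tests $(a,b,\theta)$ with $(a,b)\in\mathcal N$ and $\theta\in\{M,M-\eta,M-2\eta,\dots\}\cap(\tau,\infty)$, in order of decreasing $\theta$. The last threshold is at most $\tau+\eta$. By (2), every point of $S$ of norm at least $\tau'$ passes some test. No point of norm at most $\tau$ passes any.

It therefore suffices to process the tests in order, as follows. For each test, we collect exactly the set $C$ of active points that pass it, in classes of diameter at most $\delta$, and leave the other active points at their original positions.

When we reach $(a,b,\theta)$, every active point satisfies
$$\|W\|\le\theta+2\eta\le3\theta/2.\tag{3}$$
This is clear if $\theta=M$ or $\|W\|\le\tau$. Otherwise $W$ failed all tests with threshold $\theta+\eta$, and (2) applies. Also $C\subset H\otimes H'$, and for $W\in C$,
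$$\|W^\top a-\theta b\|^2=\|W^\top a\|^2-2\theta\,a^\top Wb+\theta^2\le(\theta+2\eta)^2-\theta^2\le\kappa^2.\tag{4}$$

If $\dim H=\dim H'=1$, then $C\subset\{t\,ab^\top:\theta\le t\le\theta+2\eta\}$. Collect $C$ as one class, of diameter at most $2\eta\le\delta$.

Otherwise, by transposition we may assume $\dim H\ge2$. Choose a unit vector $a'\in H\cap a^\perp$, and apply the row move with test $(a,b,\theta)$ and $u=a-4a'$. It changes only the points of $C$, by the linear map $\pi W=W-ua^\top W$. We have $\pi C\subset(H\cap a^\perp)\otimes H'$. By (3), for $W\in C$,
$$\|\pi W\|\ge a'^\top(\pi W)b=a'^\top Wb+4a^\top Wb\ge5\theta/2.$$
All other active positions have norm at most $3\theta/2$.

Apply the induction hypothesis to the current set of active positions, with subspaces $H\cap a^\perp$ and $H'$, thresholds $3\theta/2$ and $5\theta/2$, and accuracy $\delta/2$. The resulting program collects exactly the points of $C$ and leaves the others in place. If $W,W'\in C$ fall in one class, then (4) and $\|u\|<5$ give
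$$\|W-W'\|\le\|\pi W-\pi W'\|+\|u\|\,\|(W-W')^\top a\|\le\delta/2+10\kappa\le\delta.\qquad∎$$

### A.4 Completing the Proof

*Proof of Theorem 4.* Fix $f$, $K$ and $\epsilon$, and take $\bar f$ and $\bar K$ from Lemma 1.

1. **GL-net.** Choose $M$ bounding all $\|W_i\|$ on $K$. Choose $\delta$ so that $\bar f$ changes by at most $\epsilon/2$ when each product changes by at most $\delta$.

   For each $i$, apply Lemma 5 to the ball $\{\|W\|\le M\}\subset\mathbb R^{n_i\times m_i}$, with the full subspaces, $\tau=\delta/4$ and $\tau'=\delta/2$. Uncollected points have norm below $\delta/2$, so every class has diameter at most $\delta$. Lemma 4 gives a stack $E_i$ with scalar output that separates the classes. To equalize depths, insert gates that act trivially: scale down until all row and column sums exceed $-1$, apply the gate, and scale back.

   For classes $C_1,\dots,C_L$ of the $L$ blocks, the sets $\prod_i\overline{E_i(C_i)}$ are finitely many disjoint compact subsets of $\mathbb R^L$. Whenever $\prod_iC_i$ meets $\bar K$, define $g$ on the corresponding set to be the value of $\bar f$ at one point of the intersection. Then $g$ is continuous on its compact domain, and
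   $$|g(E_1(W_1),\dots,E_L(W_L))-f(X)|\le\epsilon/2\qquad(X\in K).$$
   Approximate $g$ by an MLP to within $\epsilon/4$.

2. **MLP and MLP + Dense.** Approximate $f$ on $K$, or $\bar f$ on $\bar K$, by an MLP.

3. **MLP + O-Align.** Alignment acts on each input by an element of $\mathrm O(r)^L$. It preserves $f$ and maps $K$ into the compact set $\mathrm O(r)^L\cdot K\subset\Omega$. Approximate $f$ on that set. Continuity of the alignment is not needed. ∎

## B Proof of Necessity: Theorem 2

We use the following result of Fadell and Husseini (1988); see also Theorem 3.1 of Chan et al. (2019).

**Proposition 2 (Fadell–Husseini).** *Let $r<N$, and let $g:\{Y\in\mathbb R^{N\times r}:Y^\top Y=I\}\to\mathbb R^{(N-r)\times r}$ be continuous. If $g(YD)=g(Y)D$ for every diagonal sign matrix $D$, then $g$ has a zero.*

*Proof of Theorem 2.* Fix the other blocks and drop the index $i$. In each case we find two inputs in $K_0$ with equal heads, one with $\|W\|=1$ and one with $\|W\|=2$. In cases 1 and 3 we may assume, by symmetry, that the condition concerns $\Phi$.

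1. Take a unit vector $z\in\ker\Phi$. Choose $U,V$ with orthonormal columns and $U^\top z=0$, which is possible since $r<n$. Then $U'=U+\sqrt3\,ze_1^\top$ has singular values $2,1,\dots,1$, and $\Phi U'=\Phi U$. Use $(U,V)$ and $(U',V)$.

2. Let $(\Phi,\Psi)$ be the first linear layer. Choose $U,V$ with orthonormal columns and $V^\top\Psi^\top\mathbf 1=0$, which is possible since $r<m$. For both $(U,V)$ and $(2U,V)$, all row sums at the first gate vanish. The first factor becomes zero and remains zero, so both heads are zero.

3. Let $N=\min(n,m)$ and $t\in\{1,2\}$. Given $Y\in\mathbb R^{N\times r}$ with orthonormal columns, feed the stack $(tY,Y)$, padded with zero rows. Let $g_t(Y)$ be the first factor after the narrow layer, padded to $N-r$ rows. This map is continuous. It commutes with diagonal sign matrices, because the stack is equivariant and $D^{-\top}=D$. By Proposition 2 it has a zero. The corresponding input has $\|W\|=t$ and head zero. ∎

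## C Proof of Expressivity with Continuous Gates: Theorem 3

**Lemma 6.** *Let $\sigma$ be continuous and not even, with $\sigma(0)\ne0$. For all continuous $A:\mathbb R^{n\times m}\to\mathbb R^{p\times n}$ and $B:\mathbb R^{n\times m}\to\mathbb R^{q\times m}$, the map $(U,V)\mapsto(A(W)U,B(W)V)$ is a locally uniform limit of stacks.*

*Proof.* Linear layers absorb constant factors, so we may assume $\sigma(0)=1$. Call a map *approximable* if it is a locally uniform limit of stacks. Stacks are continuous, so approximable maps are closed under composition and under locally uniform limits.

**Appending a gated row.** For factors of any shape and vectors $a,b$, take
$$\Phi=\begin{bmatrix}\varepsilon I\\a^\top\\-a^\top-\varepsilon\mathbf 1^\top\end{bmatrix},\qquad\Psi=\begin{bmatrix}I\\b^\top-\mathbf 1^\top\end{bmatrix}.$$
The column sums of $\Phi W\Psi^\top$ vanish, and its row sums are $\Phi Wb$. Apply the gate, drop the last row of each factor, and undo the scaling by $\varepsilon$. This fixes $V$, multiplies row $j$ of $U$ by $\sigma(\varepsilon(Wb)_j)$, and appends the row $\sigma(a^\top Wb)\,a^\top U$. Letting $\varepsilon\to0$ shows that appending this row is approximable.

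Let $\mathcal M$ be the set of continuous $\alpha:\mathbb R^{n\times m}\to\mathbb R^n$ for which appending the row $\alpha(W)^\top U$ is approximable, while carrying any number of additional rows of both factors unchanged. This is a closed linear space containing the constants. Applying the construction above to an appended row gives
$$\alpha\in\mathcal M\ \Longrightarrow\ \sigma(\alpha^\top Wb)\,\alpha\in\mathcal M\qquad(b\in\mathbb R^m).\tag{5}$$

**Changing the gate.** Let $\mathcal G$ be the set of $g\in C(\mathbb R)$ for which (5) holds with $g$ in place of $\sigma$. It is a closed linear space containing the constants. Put $F(s,t)=t\sigma(st)$. Applying (5) to $g(\alpha^\top Wb)\alpha$ shows that $s\mapsto F(s,g(s))$ lies in $\mathcal G$ whenever $g$ does. So for $g\in\mathcal G$, $\varphi\in C_c^\infty(\mathbb R)$ and $\lambda\in\mathbb R$, the space $\mathcal G$ contains
$$s\mapsto\int F(s,t+\lambda g(s))\varphi(t)\,dt=\int F(s,t)\varphi(t-\lambda g(s))\,dt.$$
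The difference quotients at $\lambda=0$ converge locally uniformly to $-gk_\varphi$, where $k_\varphi(s)=\int F(s,t)\varphi'(t)\,dt$. Hence $\mathcal G$ contains the unital algebra generated by the functions $k_\varphi$.

These functions separate points. Suppose $s\ne s'$ and $k_\varphi(s)=k_\varphi(s')$ for all $\varphi$. Then $F(s,\cdot)-F(s',\cdot)$ is constant and vanishes at $0$, so $\sigma(st)=\sigma(s't)$ for all $t$. If $s=-s'$, then $\sigma$ is even. Otherwise, say $|s|<|s'|$. Then $\sigma(x)=\sigma((s/s')^kx)\to\sigma(0)$, so $\sigma$ is constant and again even. Both cases contradict the hypothesis. By the Stone–Weierstrass theorem, $\mathcal G=C(\mathbb R)$.

**Multiplying coefficients.** Let $\alpha,\gamma\in\mathcal M$, and put $x=\alpha^\top Wb$ and $z=\gamma^\top Wb$. For $k=1,2$ and all real $\lambda$, we now have $(x+\lambda z)^k(\alpha+\lambda\gamma)\in\mathcal M$. Taking the coefficient of $\lambda$ shows that $\mathcal M$ contains
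$$T_1\gamma=x\gamma+z\alpha,\qquad T_2\gamma=x^2\gamma+2xz\alpha.$$
Since $T_1T_1\gamma=x^2\gamma+3xz\alpha$, it also contains $3T_2\gamma-2T_1T_1\gamma=x^2\gamma$.

Take $b=e_l$, and $\alpha=e_j$ or $\alpha=\exp(W_{jl})e_j$. Then $\mathcal M$ is closed under multiplication by $W_{jl}^2$ and by $W_{jl}^2\exp(2W_{jl})$. These functions separate matrices. By Stone–Weierstrass again, $\mathcal M$ contains every continuous $\alpha$.

Finally, append the rows of $A(W)U$, append the rows of $B(W)V$ by the symmetric argument, and delete the original rows. ∎

We also use a standard consequence of Lebesgue's covering theorem (Hurewicz and Wallman, 1941).

**Proposition 3 (Lebesgue).** *Every continuous map from $[0,1]^d$ to a metric space of covering dimension less than $d$ has a fiber that meets two opposite faces.*

*Proof of Theorem 3.*

1. **Equivariant maps.** Let $(F_1,F_2)$ be continuous and equivariant on $\mathcal D$, and let $K\subset\mathcal D$ be compact. Write $U^+=(U^\top U)^{-1}U^\top$, so that $(UR)^+=R^{-1}U^+$. Then $F_1U^+$ and $F_2V^+$ are continuous and invariant. By Lemma 1 and the Tietze extension theorem, they agree on $K$ with continuous functions $A(W)$ and $B(W)$. Thus $F_1=A(W)U$ and $F_2=B(W)V$ on $K$, and Lemma 6 gives sufficiency.

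   For necessity, consider the target $(\exp(W_{11})U,V)$ on $K_0$. Its first factor is bounded away from zero and is not odd in $U$. If $\sigma$ is even or the depth is zero, the first output factor of a stack is odd in $U$. If $\sigma(0)=0$ and the depth is positive, that factor vanishes somewhere on $K_0$, as in Appendix B. In each case the error is bounded below independently of the stack.

2. **One block.** Theorem 2(3) gives the lower bound on $\mathcal D$. Applying it with $r=1$, and padding the factors with zero columns, gives the lower bound on $\mathcal X$.

   For the upper bounds, assume $n\le m$ and take $\bar f,\bar K$ from Lemma 1. On $\mathcal D$, let $J$ select the first $n-r+1$ rows. The other $r-1$ rows cannot have rank $r$, so $JW\ne0$ on $\bar K$. Put
   $$A=J,\qquad B(W)=\bar f(W)\,JW/\|JW\|_F^2,$$
   and extend $B$ continuously beyond $\bar K$. The head $AWB(W)^\top$ has the required size, and its trace is $\bar f(W)$ on $\bar K$.

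   On $\mathcal X$, add the zero input to $K$ and put
   $$A=I_n,\qquad B(W)=\big(\bar f(W)-\bar f(0)\big)\,W/\big(\|W\|_F^2+\eta\big),$$
   again extended continuously. As $\eta\downarrow0$, the trace of the head tends to $\bar f-\bar f(0)$ uniformly on $\bar K$, by continuity of $\bar f$ at $0$. In both cases, apply Lemma 6 and let the MLP approximate the appropriate affine function of the trace.

3. **Several blocks.** For $h=n$, identity stacks give MLP + Dense, which is universal by Theorem 4. Let $h<n$ and $d=r(2n-r)$. Consider blocks with $U=\begin{bmatrix}I_r\\Y\end{bmatrix}$, where $(Y,V)$ ranges over a small $d$-dimensional cube on which $V$ has full rank. The product determines $V$ and then $Y$. So the products of points on opposite faces are at distance at least some $c>0$.

   The first stack maps this cube continuously into the $h\times h$ matrices of rank at most $s=\min(r,h)$. These form a real algebraic set of dimension $s(2h-s)<d$. By triangulation, this is also its covering dimension. Proposition 3 gives points $x,x'$ on opposite faces with equal heads.

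   Fix any remaining blocks. The network takes the same value when its first two blocks are $(x,x)$ and when they are $(x',x)$. The target $\|W_1-W_2\|$ is $0$ on the former and at least $c$ on the latter. Every such network therefore has error at least $c/2$ on one fixed compact subset of $\mathcal D$. ∎

## D Proof of the Depth Bound: Proposition 1

By the GL-net argument in Appendix A.4, it suffices to build, for one block, a scalar-valued stack that separates finitely many classes of small diameter. Rescale so that $|W_{jk}|\le1$, and let $0<\rho<1$. We obtain classes of entrywise diameter at most $2\rho$ at depth $O(nm\log(2/\rho))$. Taking $\rho=\min\{1/2,\ \delta/(2M\sqrt{nm})\}$ then proves the proposition.

**Conditional updates.** With one extra row, a row move needs only one gate. In Lemma 2, append the row $-\mathbf 1^\top\Phi$ to $\Phi$, so that all column sums vanish, and discard that row after the gate.

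With two further rows $\ell,\ell'$, initially zero, we can perform the following operation on any bounded set of matrices $Z$:
$$\text{if }a^\top Zb\ge\tau,\text{ replace }Z\text{ by }Z+zy^\top Z.$$
Here $a,y,z$ vanish in coordinates $\ell,\ell'$. Scale $y$ down and $z$ up until $|y^\top Zb|<\tau/2$ on the set. Then apply four row moves, written as (test; $u$):
$$\begin{gathered}(a-e_\ell,b,\tau;\ -e_\ell),\qquad(e_\ell+y-e_{\ell'},b,\tau/2;\ -e_{\ell'}),\\(e_{\ell'},b,\tau/2;\ e_{\ell'}-z),\qquad(e_\ell,b,\tau;\ e_\ell+z).\end{gathered}$$
If $a^\top Zb<\tau$, none of them acts. Otherwise, the first two write $a^\top Z$ and $(a+y)^\top Z$ in the extra rows. The last two clear these rows and add $z(a+y)^\top Z-za^\top Z=zy^\top Z$. The same construction applies to columns.

**Registers.** We maintain the matrix
$$Z=[I_n,\alpha,\gamma]^\top\,W\,[I_m,\beta,\omega],$$
where the vectors $\alpha,\gamma,\beta,\omega$ depend on the input and start at zero. Together with the three rows and columns above, this uses width $(n+5,m+5)$. Every assignment below is a linear layer or a conditional update.

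First, for each $j,k$ and each sign, if $\pm W_{jk}\ge\rho$, set $\alpha=\gamma=\pm e_j$ and $\beta=e_k$. The inputs passing none of these tests form one class, of entrywise diameter at most $2\rho$, on which $\gamma$ stays zero. For all other inputs, $\alpha^\top W\beta\in[\rho,1]$.

**Bisection.** For these other inputs, consider each pair
$$x\in\{\alpha\}\cup\{e_j+2\alpha/\rho:j\le n\},\qquad y\in\{0,e_1,\dots,e_m\}.$$
The row $x^\top W$ is a fixed combination of the maintained rows. We have
$$s(x):=x^\top W\beta\in[\rho,3/\rho],\qquad v(x,y):=x^\top Wy\in[-3/\rho,3/\rho].$$
Hence $\lambda(x,y):=(1-v(x,y))/s(x)$ lies in $[-4/\rho^2,4/\rho^2]$. When $\omega=y+\mu\beta$, the test $x^\top W\omega\ge1$ is passed exactly when $\mu\ge\lambda(x,y)$.

For each pair, set $\omega=y$ and bisect with step sizes $\Delta=2/\rho^2,\ 1/\rho^2,\dots$. Number the bisection steps of all pairs consecutively by $t=0,1,\dots$, and put $\Gamma=2/\rho$. If the test of step $t$ is passed, multiply $\gamma$ by $\Gamma^{2^t}$ and then subtract $2\Delta\beta$ from $\omega$. In either case, then add $\Delta\beta$ to $\omega$. After $O(\log(2/\rho))$ steps per pair, the outcomes confine each $\lambda(x,y)$ to an interval of length at most $\xi=\rho^6/117$. The total depth is $O(nm\log(2/\rho))$.

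**Output.** The stack outputs $\gamma^\top W\beta$. This is $0$ on the first class. On the other inputs it lies in $[\rho\Gamma^N,\Gamma^N]$, where the binary digits of $N$ are the outcomes of the bisection steps. These finitely many compact intervals are disjoint and avoid $0$, so the output separates the classes defined by $N$.

It remains to bound the diameters of these classes. We have
$$s(x)=\frac1{\lambda(x,0)},\qquad v(x,y)=1-\lambda(x,y)s(x),\qquad W_{jk}=v(e_j+2\alpha/\rho,\,e_k)-\frac2\rho\,v(\alpha,e_k).$$
Take two inputs with the same $N$, each with its own $\alpha$ and $\beta$. Their corresponding values of $\lambda$ differ by at most $\xi$. Their values of $s$ therefore differ by at most $9\xi/\rho^2$, and their values of $v$ by at most $3\xi/\rho+36\xi/\rho^4\le39\xi/\rho^4$. So their entries $W_{jk}$ differ by at most $117\xi/\rho^5=\rho$. ∎
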